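# Optimal Size Factors for Consistency-Based Revision and Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgrande and Schaub showed that a choice revision of a knowledge base $K$ by a sentence $\alpha$ can be written as a formula of size $|K|+|\alpha|$. We determine the best bound of this kind for their other revision and contraction operators. Size counts occurrences of atoms, and the result may be written as any logically equivalent formula. Suppose that $K$ and $\alpha$ share at most $k\ge 2$ atoms. For every such $k$ we find the least $c$ for which the result always has size at most $c|K|$ plus a term independent of $K$.

For choice contraction with the best selection function, this factor is $\max_d\sum_{i\le k-d}\binom di$. Up to a polynomial factor, this is the $k$th power of the golden ratio. For skeptical contraction the factor is $2^{k-1}+\binom{k-1}{\lfloor k/2\rfloor-1}$, and for skeptical revision it is $\binom{k}{\lfloor k/2\rfloor}$. We also obtain the exact factors for the operators of Dalal, Weber, Borgida, Winslett and Forbus.

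The lower bounds need no complexity assumption, but use knowledge bases that are large relative to $k$. Under the non-uniform Strong Exponential Time Hypothesis, the exponential bases for the three consistency-based operators remain optimal for circuits, even when any polynomial dependence on $|K|$ is allowed.

## 1 Introduction

In the consistency-based approach of Delgrande and Schaub (2000), a knowledge base $K$ is changed by preserving a maximal set of its atoms. A *choice* operator uses one such set, picked by a selection function. A *skeptical* operator uses all of them.

Two results about representation support the case for implementing this approach. First, a choice revision by $\alpha$ is obtained by negating some atoms in $K$ and conjoining $\alpha$, so one copy of $K$ is enough. Second, only the atoms common to $K$ and $\alpha$ matter. For the remaining operators, however, their representations use many copies of $K$. With $k$ common atoms, they use up to $2^k$ copies for choice contraction, $\binom{k}{\lfloor k/2\rfloor}$ for skeptical revision, and on the order of $3^k/\sqrt k$ for skeptical contraction.

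We ask how far these numbers can be reduced. There appears to be a good deal of room. A representation need not be assembled from copies of $K$ at all, and a selection function may pick whichever outcome is shortest. We give the exact answer for every $k\ge2$.

Both representations of contraction can be improved exponentially. For choice contraction, at most $\varphi^k$ copies suffice, where $\varphi=(1+\sqrt5)/2$, provided that the number of preserved atoms is as large as possible. For skeptical contraction, slightly more than $2^{k-1}$ copies suffice. The representation of skeptical revision cannot be improved. In each case we show that the factor multiplying $|K|$ cannot be lowered by any $\varepsilon>0$, whatever equivalent formula is used. For choice contraction this holds for every selection function.

The lower bounds come from iterated change. Nechiporuk's method bounds the size of arbitrary formulas, but loses too much to give an exact constant. We apply it once, at the end of a sequence of $t$ changes, where it loses only a polynomial in $t$. A fixed saving at each step would compound exponentially and exceed this loss.

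Sections 2 and 3 give background and notation. Section 4 proves the main theorem and draws consequences for the Harper identity and for integrity constraints. Section 5 treats circuits, and Section 6 treats other operators.

## 2 Background

The closest earlier work is that of Cadoli, Donini, Liberatore and Schaerf (1999). Among the operators they study are those of Satoh (1988), Dalal (1988), Weber (1986), Borgida (1985), Winslett (1988) and Forbus (1989). On satisfiable arguments, Satoh's operator is skeptical consistency-based revision. They show that none of the six has logically equivalent representations of polynomial size unless the polynomial hierarchy collapses. When $|\alpha|$ is bounded, they give compact representations for a single change, and a conditional negative result for sequences of changes. There are similar conditional results for forgetting (Lang, Liberatore and Marquis 2003) and for compositional update (Delgrande, Jin and Pelletier 2008).

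These results separate polynomial from superpolynomial size. They give no lower bound on the factor in the bounded case, which we determine for all six operators. They also do not treat choice contraction, where a lower bound has to hold for every selection function.

Unconditional bounds are known when the form of the result is restricted. For example, forgetting can enlarge a Horn formula exponentially if the result must be in conjunctive normal form (Liberatore 2020). For unrestricted formulas the standard tool is due to Nechiporuk (1966), and it gives at most quadratic bounds. Klauck (2007) uses a variant of it to obtain a near-quadratic gap between formulas with different numbers of existentially quantified atoms. So it is known that eliminating many atoms can have a polynomial cost. We know of no earlier exact factor for a fixed number of atoms.

Our hard knowledge base is a Horn relative of the indirect storage access function, a standard example for Nechiporuk's method (see Klauck 2007). Removing a loss by taking powers is the familiar tensor power trick. Here the power is taken by iterating the belief change.

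## 3 Formal Preliminaries

Formulas are built from atoms, $\top$, $\bot$, $\neg$ and arbitrary binary connectives. A knowledge base is a formula. The *size* $|K|$ is the number of occurrences of atoms in $K$, and $L(K)$ is the least size of a formula logically equivalent to $K$. Logical equivalence is also the requirement in the representation theorems of Delgrande and Schaub (2000, Theorems 9 and 10). It rules out encodings by auxiliary atoms.

An interpretation is identified with its set of true atoms, and $\triangle$ is symmetric difference. For a set $D$ of atoms, $K^D$ is $K$ with every atom of $D$ negated. The formula $\exists D.K$ holds in $N$ iff $M\triangle N\subseteq D$ for some $M\models K$.

For a set $Y$ of atoms, let $\mathrm{pr}_Y(K)=\{M\cap Y\mid M\models K\}$. When $Y$ is understood and $S\subseteq Y$, the formula $K[S]$ results from replacing the atoms of $S$ by $\top$ and those of $Y\setminus S$ by $\bot$. The conjunction of literals describing this assignment to $Y$ is $\mu_S$. Thus
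$$K\equiv\bigvee_{S\in \mathrm{pr}_Y(K)}\bigl(K[S]\wedge\mu_S\bigr).\tag{1}$$

**The operators:** For satisfiable $K$ and $\beta$, let
$$\Delta(K,\beta)=\min\nolimits_\subseteq\{M\triangle N\mid M\models K,\ N\models\beta\}.$$
Delgrande and Schaub rename $K$ to a primed copy $K'$. They then take maximal sets $EQ$ of equivalences $p\equiv p'$ that are consistent with $K'\wedge\beta$. Consistency holds iff some difference $M\triangle N$ avoids the atoms of $EQ$. So the sets of atoms omitted by the maximal $EQ$ are the members of $\Delta(K,\beta)$ (their Theorem 6), and their definitions take the following form.

**Definition 1 (Revision and Contraction).** A *choice revision* of $K$ by $\alpha$ is $\alpha\wedge\exists D.K$ for some $D\in\Delta(K,\alpha)$. A *choice contraction* of $K$ by $\alpha$ is $\exists D.K$ for some $D\in\Delta(K,\neg\alpha)$. The *skeptical* revision or contraction is the disjunction of all the choice revisions or contractions.

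We always assume that both arguments of $\Delta$ are satisfiable. A *selection function* picks $D$, and may depend on $K$ and $\alpha$ in any way. By minimality of $D$, a choice revision is equivalent to $\alpha\wedge K^D$. This gives Delgrande and Schaub's bound $|K|+|\alpha|$.

The next lemma is a version of their restriction to common atoms (their Theorem 11).

**Lemma 1.** *If $Y$ contains all atoms common to $K$ and $\beta$, then*
$$\Delta(K,\beta)=\min\nolimits_\subseteq\{S\triangle T\mid S\in\mathrm{pr}_Y(K),\ T\in\mathrm{pr}_Y(\beta)\}.$$

*Proof.* Let $M\models K$ and $N\models\beta$. Each atom outside $Y$ is absent from $K$ or from $\beta$. We can therefore alter $M$ and $N$ outside $Y$ so that they agree there and remain models. Hence $(M\triangle N)\cap Y$ is itself a difference of models, and the claim follows. ∎

**Results used:** For a family $\mathcal F$ of $i$-element sets, $\partial\mathcal F$ is the family of their subsets with $i-1$ elements. A *subfunction* of a formula on a set $X$ of atoms is a function of $X$ obtained by fixing all other atoms. We use three classical theorems.

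- (Sperner 1928.) An antichain of subsets of a $k$-element set has at most $\binom k{\lfloor k/2\rfloor}$ members.
- (Kruskal–Katona, in the form of Lovász 1979, Problem 13.31.) If $|\mathcal F|=\binom xi$ for a real $x\ge i$, then $|\partial\mathcal F|\ge\binom x{i-1}$.
- (Nechiporuk 1966; see Klauck 2007, Fact 3.1.) Let $X_1,\dots,X_b$ be disjoint sets of atoms and $a\ge2$. If $G$ has at least $2^a$ subfunctions on each $X_i$, then $L(G)\ge ab/4$.

## 4 The Size of Revision and Contraction

**Definition 2 (Size Factor).** A real number $c$ is a *size factor at $k$* for an operator $\circ$ if there is a function $g$ such that
$$L(K\circ\alpha)\le c\,|K|+g(|\alpha|)$$
whenever $K$ and $\alpha$ share at most $k$ atoms.

So $1$ is a size factor for choice revision at every $k$. Define
$$f(k)=\max_{0\le d\le k}\sum_{i=0}^{k-d}\binom di,\qquad s(k)=2^{k-1}+\binom{k-1}{\lfloor k/2\rfloor-1},\qquad r(k)=\binom k{\lfloor k/2\rfloor}.$$

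**Theorem 1 (Exact Factors).** *Let $k\ge2$.*

- *(a) If the selection function picks a set $D$ of least cardinality, then $f(k)$ is a size factor at $k$ for choice contraction. No selection function admits a smaller one.*
- *(b) For every selection function, $2^{k-1}$ is a size factor at $k$ for choice contraction. It is the least one if a set $D$ of greatest cardinality is picked.*
- *(c) The least size factor at $k$ for skeptical contraction is $s(k)$.*
- *(d) The least size factor at $k$ for skeptical revision is $r(k)$.*

Table 1 lists some values.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| choice contraction, best selection | 2 | 3 | 4 | 7 | 11 | 16 | 26 | 64 |
| choice contraction, worst selection | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 512 |
| skeptical contraction | 3 | 5 | 11 | 20 | 42 | 79 | 163 | 638 |
| skeptical revision | 2 | 3 | 6 | 10 | 20 | 35 | 70 | 252 |

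*Table 1: Least size factors.*

The growth of $f$ is given by
$$\varphi^{k-1}/(k+1)\le f(k)\le\varphi^k.\tag{2}$$
For the upper estimate, $\sum_{i\le k-d}\binom di\le\varphi^{k-d}(1+1/\varphi)^d=\varphi^k$. For the lower estimate, $\sum_{d=0}^k\binom d{k-d}$ is the Fibonacci number $F_{k+1}\ge\varphi^{k-1}$.

### 4.1 Shorter Representations

Let $\beta$ be $\alpha$ for revision and $\neg\alpha$ for contraction. Fix a set $Y$ of exactly $k$ atoms that contains the atoms common to $K$ and $\alpha$. Write $\Delta=\Delta(K,\beta)$ and $P=\mathrm{pr}_Y(K)$, and fix some $T\in\mathrm{pr}_Y(\beta)$. By Lemma 1, $\Delta$ is an antichain of subsets of $Y$, and
$$S\triangle T\text{ contains a member of }\Delta\text{ for every }S\in P.\tag{3}$$

**Skeptical revision:** Delgrande and Schaub's formula $\alpha\wedge\bigvee_{D\in\Delta}K^D$ has size at most $r(k)|K|+|\alpha|$ by Sperner's theorem. This is the upper bound in Theorem 1(d).

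**Choice contraction:** The formula $\exists D.K$ is the disjunction of the $2^{|D|}$ copies of $K$ obtained by assigning truth values to $D$. We keep only the satisfiable copies.

Suppose that $D$ has the least cardinality $d$ in $\Delta$. By (3), every $S\in P$ disagrees with $T$ on at least $d$ atoms of $Y$. It therefore agrees with $T$ on at most $k-d$ atoms of $Y$, and in particular on at most $k-d$ atoms of $D$. So at most $\sum_{i\le k-d}\binom di$ copies are satisfiable, and
$$L(\exists D.K)\le f(k)\,|K|.$$

Now let $D\in\Delta$ be arbitrary. If $|D|<k$, there are at most $2^{k-1}$ copies. If $D=Y$, then $D$ is the only member of $\Delta$, and the preceding count gives one copy. This proves the upper bounds in Theorem 1(a) and (b).

**Skeptical contraction:** Let ${\downarrow}\Delta$ be the family of subsets of members of $\Delta$. Let ${\uparrow}\Delta$ be the family of their supersets within $Y$. Since $\exists D.K\equiv\bigvee_{E\subseteq D}K^E$, and by (1), the skeptical contraction is equivalent to each of
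$$\bigvee_{E\in{\downarrow}\Delta}K^E\qquad\text{and}\qquad\bigvee_{S\in P}\Bigl(K[S]\wedge\bigvee_{E\in{\downarrow}\Delta}\mu_{S\triangle E}\Bigr).\tag{4}$$
By (3), the map $S\mapsto S\triangle T$ embeds $P$ in ${\uparrow}\Delta$. So the shorter formula in (4) has size at most
$$\min(|{\downarrow}\Delta|,|{\uparrow}\Delta|)\cdot|K|+k4^k.$$

For example, let $\alpha=\neg p\vee\neg q\vee\neg u$, and let $P$ consist of the subsets of $\{p,q,u\}$ with at most one element. Then $\Delta$ consists of the three pairs. Delgrande and Schaub's representation has twelve copies of $K$, while the formulas in (4) have seven and four.

The upper bound in Theorem 1(c) follows from the next lemma.

**Lemma 2.** *If $\Delta$ is an antichain of subsets of a set with $k\ge2$ elements, then $\min(|{\downarrow}\Delta|,|{\uparrow}\Delta|)\le s(k)$.*

*Proof.* We have ${\downarrow}\Delta\cap{\uparrow}\Delta=\Delta$, so
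$$|{\downarrow}\Delta|+|{\uparrow}\Delta|\le2^k+|\Delta|.\tag{5}$$
For even $k$, Sperner's theorem bounds the right side by $2^k+\binom k{k/2}=2s(k)$.

Let $k=2j+1$ and $m=\binom{2j}{j+1}$. Then
$$s(k)=2^{k-1}+m,\qquad \binom{2j}j=m+\frac mj,\qquad\binom kj=2m+\frac mj.$$
Let $A_i$ be the family of $i$-element sets in ${\downarrow}\Delta$. Each member of $\partial A_{j+1}$ is a proper subset of a member of $\Delta$, so it is not in ${\uparrow}\Delta$.

If $|A_{j+1}|>m$, then $|\partial A_{j+1}|\ge\binom{2j}j$ by Kruskal–Katona. In that case ${\uparrow}\Delta$ has at most $m$ sets of size $j$. Complementing all sets exchanges the roles of ${\downarrow}\Delta$ and ${\uparrow}\Delta$, and of the sizes $j+1$ and $j$. We may therefore assume that $|A_{j+1}|\le m$.

We claim that
$$|\partial A_i|\ge(1+1/j)\,|A_i|\quad\text{for all }i>j.\tag{6}$$
This is trivial if $A_i$ is empty. For $i=j+1$, write $|A_i|=\binom x{j+1}$ with $j+1\le x\le2j$. Then $|\partial A_i|\ge\binom xj=\frac{j+1}{x-j}|A_i|$, which suffices. For $i\ge j+2$, double counting gives $|\partial A_i|\ge\frac i{k-i+1}|A_i|\ge\frac{j+2}j|A_i|$.

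If $\sum_{i>j}|A_i|\le m$, then $|{\downarrow}\Delta|\le2^{k-1}+m$ and we are done. Suppose that the sum exceeds $m$. The number of members of $\Delta$ of size $i$ is $|A_i|-|\partial A_{i+1}|$. The members of $\Delta$ of size at most $j$ lie outside $\partial A_{j+1}$, and together with $\partial A_{j+1}$ they form an antichain. So there are at most $\binom kj-|\partial A_{j+1}|$ of them. Adding these counts and using (6), we get
$$|\Delta|\le\binom kj-\sum_{i>j}\bigl(|\partial A_i|-|A_i|\bigr)\le\binom kj-\frac mj=2m.$$
Now (5) gives the result. ∎

### 4.2 Lower Bounds

We need only very simple inputs. For a set $Z$ of $k$ atoms, a *change on $Z$* is a revision by $\bigwedge Z$ or a contraction by the clause $\neg\bigwedge Z$. We treat four cases together, each with its own constant $\rho$:

- (a) choice contraction with any choice of $D$, and $\rho=f(k)$;
- (b) choice contraction with any $D$ of greatest cardinality, and $\rho=2^{k-1}$;
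- (c) skeptical contraction, and $\rho=s(k)$;
- (d) skeptical revision, and $\rho=r(k)$.

Since $k\ge2$, we always have $\rho\ge2$.

**A single change:** We first arrange that a change merges $\rho$ different assignments to $Z$ into one.

**Lemma 3.** *In each case there are a nonempty family $P\subseteq2^Z$, closed under subsets, and a set $T\subseteq Z$ with the following property. Let $\mathrm{pr}_Z(K)=P$, and let $K^*$ be any result of changing $K$ on $Z$. Then there is a relation $\tau\subseteq P\times2^Z$ such that*

1. *$N\models K^*$ iff some $M\models K$ agrees with $N$ outside $Z$ and has $(M\cap Z,N\cap Z)\in\tau$;*
2. *the family $R=\{S\mid(S,T)\in\tau\}$ has exactly $\rho$ members.*

*Proof.* By Lemma 1, $\Delta=\Delta(K,\bigwedge Z)$ consists of the complements in $Z$ of the maximal members of $P$. Let $\tau$ consist of the pairs $(S,S')\in P\times2^Z$ such that

- $S\triangle S'\subseteq D$, for the choice contraction given by $D$;
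- $S\triangle S'\in{\downarrow}\Delta$, for skeptical contraction;
- $S\triangle S'\in{\downarrow}\Delta$ and $S'=Z$, for skeptical revision.

Then item 1 restates Definition 1. It remains to choose $P$ and $T$.

(a) Let $d$ attain the maximum in the definition of $f(k)$. Let $P$ consist of the sets of size at most $k-d$, and let $T=\emptyset$. Every $D\in\Delta$ has size $d$. Whichever is chosen, $R=\{S\subseteq D\mid |S|\le k-d\}$ has $f(k)$ members.

(b) Fix $u\in Z$. Let $P$ consist of $\{u\}$ and all subsets of $Z\setminus\{u\}$, and let $T=\emptyset$. Then $\Delta=\{Z\setminus\{u\},\{u\}\}$. A largest $D\in\Delta$ has size $k-1$ and lies in $P$, so $R=2^D$ has $2^{k-1}$ members.

(c) Give every atom weight $1$, except that for odd $k$ one atom has weight $2$. The total weight is $2h$, where $h=\lceil k/2\rceil$. Let $P$ consist of the sets of weight at most $h$, and let $T=\emptyset$.

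There are at least $h$ atoms of weight $1$, so a set of weight less than $h$ can be enlarged within $P$. Hence the maximal members of $P$ are the sets of weight exactly $h$. These sets are closed under complement, so they form $\Delta$. Thus ${\downarrow}\Delta=P$ and $R=P$.

Complementation also gives $|P|=2^{k-1}+|\Delta|/2$. For $k=2j$ we have $|\Delta|=\binom{2j}j=2\binom{2j-1}{j-1}$. For $k=2j+1$ we have $|\Delta|=\binom{2j}{j+1}+\binom{2j}{j-1}=2\binom{2j}{j-1}$. In both cases $|R|=s(k)$.

(d) Let $P$ consist of the sets of size at most $\lfloor k/2\rfloor$, and let $T=Z$. Then $\Delta$ consists of the sets of size $\lceil k/2\rceil$, and $R$ consists of the sets of size $\lfloor k/2\rfloor$. ∎

**Iterated change:** Take disjoint blocks $Y_1,\dots,Y_t$ of $k$ atoms each, and now let $Y$ be their union. Let $P_\ell$ and $T_\ell$ be given by Lemma 3 for $Z=Y_\ell$, and put $T=\bigcup_\ell T_\ell$. We identify a subset of $Y$ with the tuple of its intersections with the blocks.

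**Definition 3 (Run).** A formula $K$ is *adapted* if $\mathrm{pr}_Y(K)=P_1\times\dots\times P_t$. A *run* from $K$ is a sequence $K=K_0,K_1,\dots,K_t$ in which $K_\ell$ is equivalent to a result of changing $K_{\ell-1}$ on $Y_\ell$.

The choices in a run may be made with knowledge of all later inputs.

**Lemma 4.** *For every run from an adapted $K$ there are families $R_\ell\subseteq P_\ell$, each with $\rho$ members, such that*
$$K_t[T]\equiv\bigvee_{S\in R_1\times\dots\times R_t}K[S].$$

*Proof.* By induction on $\ell$ we find relations $\tau_1,\dots,\tau_\ell$, as in Lemma 3, with the following property:

> $N\models K_\ell$ iff some $M\models K$ agrees with $N$ outside $Y_1\cup\dots\cup Y_\ell$ and has $(M\cap Y_i,N\cap Y_i)\in\tau_i$ for all $i\le\ell$.

This is trivial for $\ell=0$. Suppose that it holds for $\ell-1$. Then $\mathrm{pr}_{Y_\ell}(K_{\ell-1})\subseteq P_\ell$.

For the reverse inclusion, let $S\in P_\ell$. Each $\tau_i$ with $i<\ell$ has a nonempty domain contained in $P_i$. Since $K$ is adapted, it has a model $M$ with $M\cap Y_\ell=S$ and with $M\cap Y_i$ in the domain of $\tau_i$ for all $i<\ell$. This yields a model of $K_{\ell-1}$ whose intersection with $Y_\ell$ is $S$.

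So Lemma 3 applies to step $\ell$. It supplies $\tau_\ell$ and $R_\ell$, and the property follows for $\ell$. Finally, take $\ell=t$ and $N\cap Y=T$. ∎

The following conjunction of negative clauses will be used twice:
$$H=\bigwedge_{\ell\le t}\ \bigwedge_{S\subseteq Y_\ell,\ S\notin P_\ell}\neg\bigwedge S.$$
Since each $P_\ell$ is closed under subsets, the models of $H$ over $Y$ are exactly the members of $P_1\times\dots\times P_t$.

**Theorem 2 (Iterated Change).** *Fix $k\ge2$ and one of the cases (a)–(d). For every $t$ with $\rho^t>kt+1$ there is a satisfiable conjunction $K$ of Horn clauses such that every run from $K$ has*
$$L(K_t)\ge\frac{\rho^t}{30\,(kt)^2}\,|K|.$$

*Proof.* Let $n=kt$ and $b=2^n$. Take new atoms $z_S$ for $S\subseteq Y$, and disjoint sets of new atoms $X_i=\{x_{i,p}\mid p\in Y\}$ for $1\le i\le b$. Let
$$K=H\ \wedge\bigwedge_{i\le b,\ p\in Y}(x_{i,p}\supset p)\ \wedge\bigwedge_{S\subseteq Y}\Bigl(\bigl(\textstyle\bigwedge S\bigr)\supset z_S\Bigr).$$
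Making all $x_{i,p}$ false and all $z_S$ true shows that $K$ is adapted. Also
$$|K|\le n2^k+2nb+(n+1)b\le5nb.$$

Fix a run. Let $R=R_1\times\dots\times R_t$ be given by Lemma 4, and let $G=\bigvee_{S\in R}K[S]$. Substituting constants does not increase size, so $L(K_t)\ge L(G)$.

Let $A$ be a largest subfamily of $R$ whose members all have the same cardinality. Then $A$ is an antichain, and $|A|\ge\rho^t/(n+1)>1$. We show that $G$ has at least $2^{|A|}$ subfunctions on each $X_i$.

Given $B\subseteq A$, make $z_S$ false exactly when $S\in A\setminus B$. Make every atom of $X_{i'}$ false for $i'\ne i$. For $W\in A$, evaluate the resulting subfunction at the assignment that makes $x_{i,p}$ true exactly when $p\in W$. Its value is true iff there is an $S\in R$ such that
$$W\subseteq S\quad\text{and}\quad S\text{ contains no member of }A\setminus B.$$
If $W\in B$, then $S=W$ is such a set, because $A$ is an antichain. If $W\in A\setminus B$, there is no such set. So the subfunction determines $B$, as required.

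By Nechiporuk's theorem, and since $n\ge2$,
$$L(G)\ge\frac{b\,|A|}4\ge\frac{\rho^t\,|K|}{20\,n(n+1)}\ge\frac{\rho^t\,|K|}{30\,n^2}.\qquad∎$$

**The exact constant:** We can now return to a single change.

**Theorem 3 (Optimality).** *Fix $k\ge2$ and one of the cases (a)–(d). For every $c<\rho$ and every $C$, there are a satisfiable formula $K$ and a set $Z$ of $k$ atoms such that every result $K^*$ of changing $K$ on $Z$ has $L(K^*)>c|K|+C$.*

*Proof.* We may assume that $c\ge1$ and $C\ge0$. Suppose that the claim fails. Then every satisfiable formula has, on every $Z$, some result within the bound.

Start from the knowledge base $K$ of Theorem 2. At step $\ell$, apply the supposition to $Y_\ell$ and a shortest formula equivalent to $K_{\ell-1}$. Equivalent formulas have the same possible results, so this defines a run with $L(K_\ell)\le c\,L(K_{\ell-1})+C$. Hence
$$\frac{\rho^t}{30(kt)^2}\,|K|\le L(K_t)\le c^t(|K|+tC)\le c^t(1+tC)\,|K|.$$
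Since $c<\rho$, this is false for large $t$. ∎

The input of a change on $Z$ has size $k$. Taking $C=g(k)$ in Theorem 3 therefore gives all four lower bounds of Theorem 1, whose proof is now complete.

### 4.3 The Harper Identity and Integrity Constraints

Delgrande and Schaub obtain only one inclusion of the Harper identity, which would express contraction as the disjunction of $K$ with its revision by $\neg\alpha$. For the choice operators, Theorem 3 shows that no more elaborate identity can replace it.

**Corollary 1.** *Let $e(K,\alpha)$ be an expression built from $K$ and $\alpha$ by connectives and choice revisions, nested in any way. Let $k\ge2$. Suppose that, for every satisfiable $K$ and every negative clause $\alpha$ on $k$ atoms, suitable selections make $e(K,\alpha)$ a choice contraction of $K$ by $\alpha$. Then $K$ occurs at least $f(k)$ times in $e$. In particular, no one expression works for all $k$.*

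*Proof.* A choice revision has a representation whose size is at most the sum of the sizes of its arguments. (If an argument is unsatisfiable, the result is $\bot$.) So if $K$ occurs $a$ times in $e$ and $\alpha$ occurs $a'$ times, then $L(e(K,\alpha))\le a|K|+a'k$. Case (a) of Theorem 3 gives $a\ge f(k)$. ∎

The same factors govern static integrity constraints. In Delgrande and Schaub's general scenario, a formula $U$ must hold in the result and a formula $V$ must be consistent with it. The extensions are $U\wedge\exists D.K$ for $D\in\Delta(K,U\wedge V)$. Each is the conjunction of $U$ with a choice contraction by $\neg(U\wedge V)$.

Let $K$ share at most $k$ atoms with $U\wedge V$. Then the factor $f(k)$ suffices for a best extension, and $s(k)$ suffices for the disjunction of all extensions. Both are optimal, as $U=\top$ and $V=\bigwedge Z$ show. Entailment-based constraints are placed in $U$, and alone they leave the factor of choice revision at $1$. A single consistency-based constraint, placed in $V$, can raise it to $f(k)$.

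## 5 Circuits and Polynomial Overhead

The knowledge base of Theorem 2 has size exponential in $kt$, and the bound obtained is at most quadratic in $|K|$. So Section 4 does not exclude a representation of size, say, $1.1^k|K|^3$. Nor does it apply to circuits, which may share subformulas. We rule out both improvements under a complexity assumption.

The *non-uniform Strong Exponential Time Hypothesis* is the circuit version of a hypothesis originating with Impagliazzo and Paturi (2001). It states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $m$ variables has no circuits of size $O(2^{(1-\delta)m})$. An instance is given by one bit for each possible clause.

**Theorem 4.** *Assume the non-uniform Strong Exponential Time Hypothesis, and let $e\ge1$.*

1. *Fix $k\ge2$, one of the cases (a)–(d), and $1\le c<\rho$. There are $t$ and an adapted $K$ such that no run from $K$ ends in a formula with a circuit of size at most $c^t|K|^e$.*
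2. *For every $1\le c<\varphi$ there are $n$, $K$ and a sentence $\alpha$ of size $n$ such that no choice contraction of $K$ by $\alpha$ has a circuit of size at most $c^n|K|^e$. The same holds for skeptical contraction and for skeptical revision with any $1\le c<2$.*

*Proof.* (1) Suppose that the claim fails. Choose $h$ so large that $c^h<2^a$, where $a=\lfloor h\log_2\rho\rfloor$. Fix $q$, and let $t$ be a multiple of $h$. Divide the blocks into groups of $h$, and regard each group $\Gamma$ as a set of $kh$ atoms.

For each group $\Gamma$, each $1\le i\le a$ and each $S\subseteq\Gamma$, take a new atom $u_{\Gamma,i,S}$. With $\mu_S$ taken over $\Gamma$, define
$$v_{\Gamma,i}=\bigvee_{S\subseteq\Gamma}(\mu_S\wedge u_{\Gamma,i,S}).$$
There are $m=at/h$ such formulas, and each has constant size.

Following Cadoli et al. (1999), we use one new atom to switch each clause on or off. For every clause $\gamma$ with at most $q$ literals over $m$ variables, take an atom $w_\gamma$. Let $\gamma(v)$ be $\gamma$ with the formulas $v_{\Gamma,i}$ substituted for its variables. Put
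$$K=H\wedge\bigwedge_\gamma\bigl(w_\gamma\supset\gamma(v)\bigr).$$
Then $|K|=O(m^q)$. Making all $w_\gamma$ false shows that $K$ is adapted.

By supposition, some run from $K$ ends in a formula with a circuit of size at most $c^t|K|^e$. By Lemma 4, the formula $\bigvee_{S\in R}K[S]$ has such a circuit too, where $R=R_1\times\dots\times R_t$.

The family $R$ is the product of its restrictions to the groups, and each restriction has $\rho^h\ge2^a$ members. We can therefore fix the atoms $u_{\Gamma,i,S}$ so that the formulas $v_{\Gamma,i}$ take all $2^m$ combinations of values as $S$ ranges over $R$. The remaining inputs of the circuit are the $w_\gamma$. It accepts iff the clauses with $w_\gamma$ true are jointly satisfiable.

Now $c^t=2^{(1-\delta)m}$, where $\delta=1-(h\log_2c)/a$ is positive and independent of $q$. Any number of variables can be padded to a multiple of $a$. So for every $q$ we obtain circuits of size $O(2^{(1-\delta/2)m})$, contrary to the hypothesis.

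(2) By (2), $f(k)^{1/k}$ tends to $\varphi$. Both $s(k)^{1/k}$ and $r(k)^{1/k}$ tend to $2$. In the relevant case (a), (c) or (d), choose $k$ with $c^k<\rho$. Take $t$ and $K$ from part 1, applied with $c^k$ in place of $c$, and let $n=kt$.

Consider the single revision by $\bigwedge Y$, or the single contraction by $\neg\bigwedge Y$. By Lemma 1, $\Delta(K,\bigwedge Y)$ consists of the unions $D_1\cup\dots\cup D_t$, where $D_\ell$ is the complement in $Y_\ell$ of a maximal member of $P_\ell$. By the proof of Lemma 4, these $D_\ell$ are exactly the sets available at step $\ell$ of any run.

So every choice contraction of $K$ by $\neg\bigwedge Y$ is the end of a run. Each skeptical result is also the end of the corresponding run, because existential quantification distributes over disjunction and the blocks are disjoint. Since $(c^k)^t=c^n$, the claim follows. ∎

With $c=1$ and $q=3$, the same reduction needs only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Under that weaker assumption, no selection function gives choice contractions with circuits of polynomial size.

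## 6 Other Operators

Delgrande and Schaub relate their framework to several model-based operators. Our method applies to these as well. For satisfiable $K$ and $\alpha$, the five remaining operators of Section 2 are defined as follows.

- *Dalal:* the disjunction of the choice revisions whose set $D$ has least cardinality.
- *Weber:* $\alpha\wedge\exists\Omega.K$, where $\Omega=\bigcup\Delta(K,\alpha)$.
- *Winslett* and *Forbus:* for each $M\models K$, take the models $N$ of $\alpha$ for which $M\triangle N$ is minimal by inclusion or by cardinality, respectively. The result has all these $N$ as its models.
- *Borgida:* $K\wedge\alpha$ if this is satisfiable, and Winslett's result otherwise.

**Theorem 5.** *For $k\ge2$, the least size factor at $k$ is $r(k)$ for Dalal's operator, $2^k-1$ for Weber's and Borgida's, and $2^k$ for Winslett's and Forbus's.*

*Proof.* For the upper bounds, take $Y$ and $P=\mathrm{pr}_Y(K)$ as in Section 4.1. Dalal's operator uses some of the at most $r(k)$ copies that occur in skeptical revision.

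Winslett's and Forbus's operators distribute over disjunctions in $K$. They neither inspect nor alter atoms outside $\alpha$. In (1), the formula $K[S]$ shares no atom with $\mu_S$ or $\alpha$. Hence
$$K\circ\alpha\equiv\bigvee_{S\in P}\bigl(K[S]\wedge(\mu_S\circ\alpha)\bigr).$$
Each $\mu_S\circ\alpha$ depends on at most $k+|\alpha|$ atoms, so its size can be bounded independently of $K$. This gives the factor $2^k$.

Weber's and Borgida's operators both return $K\wedge\alpha$ when it is satisfiable. Otherwise $P$ is disjoint from $\mathrm{pr}_Y(\alpha)$ by Lemma 1, so $|P|\le2^k-1$. We then use the formula above for Borgida's operator. For Weber's we have $\Omega\subseteq Y$, and we use $\alpha\wedge\bigvee_{S\in P}(K[S]\wedge\exists\Omega.\mu_S)$.

For the lower bounds, the proofs of Lemma 4 and Theorems 2 and 3 use only three facts: Lemma 3, the inequality $\rho\ge2$, and independence of syntax. So it suffices to verify Lemma 3 for the input $\bigwedge Z$. We take $T=Z$ throughout.

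For Dalal's operator, the family $P$ of case (d) works unchanged, since all members of $\Delta$ there have the same size. For Winslett's and Forbus's operators, take $P=2^Z$. For Weber's and Borgida's, take $P=2^Z\setminus\{Z\}$; then $K\wedge\bigwedge Z$ is unsatisfiable and $\Omega=Z$. In these last four cases the result is $\bigwedge Z\wedge\exists Z.K$. So $\tau=P\times\{Z\}$ and $R=P$, which has the required size. ∎

## 7 Conclusion

We have determined the least size factor of the consistency-based contraction operators and of skeptical revision, for every bound $k\ge2$ on the number of common atoms. The additive bound for choice revision extends to none of them. A good selection function reduces the cost of choice contraction from $2^{k-1}$ copies of the knowledge base to $f(k)\le\varphi^k$, and no selection function or rewriting achieves a smaller factor. The same cost arises for revision under a consistency-based integrity constraint.

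Two questions remain open. The witness in Theorem 3 is a shortest formula for some state in a run, and we do not know whether the exact one-step factors are approached by knowledge bases given in clausal form. Also, for circuits our lower bounds remain conditional.
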